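# Selection Monotone Apportionment with Polynomially Many Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized apportionment method turns the votes for $n$ parties into a lottery over seat allocations that respects quota and is proportional in expectation. The lottery of Grimmett (2004) has at most $n$ outcomes, but parties that gain votes may become less likely to be rounded up together. Correa et al. (2024) exclude this paradox through the axiom of *selection monotonicity* and prove that Sampford sampling satisfies it. Sampford's lottery, however, can have exponentially many outcomes.

We ask how many outcomes monotonicity requires. Our main result is that there exists a selection monotone, exactly proportional rule with polynomially many outcomes at every input. The proof is probabilistic and does not give an efficient algorithm. We also show that $n$ outcomes do not suffice once at least six parties are rounded up and at least six are rounded down. Finally, for each fixed $t$, polynomially many outcomes suffice to add *threshold monotonicity*, exactly for coalitions of at most $t$ parties and approximately for all others.

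## 1 Introduction

A public lottery is easiest to trust when its possible results can be listed in advance. Anyone can then check the odds, and the draw consists of picking one line of the list. Citizens' assemblies have been selected from published lists for this reason [10]. Short lists also help in mechanism design, where they allow expected values to be computed exactly [13].

Randomized apportionment began with a lottery of this kind. Grimmett [11] gives each of $n$ parties the integer part of its proportional share of seats. The remaining $k$ seats go to a random set of $k$ parties, which contains each party with probability equal to its fractional part, or *residue*. For a fixed order of the parties, his lottery has at most $n$ outcomes. For generic residues, no lottery has fewer.

Correa, Gölz, Schmidt-Kraepelin, Tucker-Foltz, and Verdugo [7] found a flaw in this method: when votes move toward a set of $k$ parties, the chance that this set wins the remaining seats can fall. They call a rule *selection monotone* if this never happens, and they prove that Sampford sampling [17] is such a rule. They also conjectured that it is *threshold monotone*, meaning that no coalition becomes less likely to reach any seat threshold when votes move toward it. Aziz, Mackenzie, and Suzuki [3] have since confirmed this.

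The short list is lost in this repair. If all residues are positive, Sampford sampling gives positive probability to all $\binom nk$ sets, which for $n=50$ and $k=25$ are more than $10^{14}$. Correa et al. name small support among the traits that might explain why simpler rules fail their axiom. This leads us to ask:

> *Must a monotone lottery have exponentially many outcomes? Or can it be nearly as sparse as Grimmett's?*

### 1.1 A Motivating Example

Any single lottery is easy to shorten, since Carathéodory's theorem leaves at most $n$ outcomes without changing any party's chances. The difficulty is to do so consistently across elections.

Consider a town of 600 voters with a six-seat council and four parties. In one election, each party receives 150 votes. In the next, parties 1 and 2 receive 160 votes each, and parties 3 and 4 receive 140. Both times, each party is sure of one seat, and parties 1 and 2 have a majority exactly if they win both remaining seats.

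| Residues | Lottery | 12 | 13 | 14 | 23 | 24 | 34 |
|---|---|---|---|---|---|---|---|
| (.5, .5, .5, .5) | Sampford | 1/6 | 1/6 | 1/6 | 1/6 | 1/6 | 1/6 |
| | shortened | 1/2 | 0 | 0 | 0 | 0 | 1/2 |
| (.6, .6, .4, .4) | Sampford | 27/95 | 15/95 | 15/95 | 15/95 | 15/95 | 8/95 |
| | shortened | 1/5 | 2/5 | 0 | 0 | 2/5 | 0 |

All four lotteries are exactly proportional. Under Sampford sampling, the coalition's new voters improve its chance of a majority. After shortening, they reduce it from $1/2$ to $1/5$.

### 1.2 Our Approach and Results

Our main result is that the number of outcomes can be polynomial at all inputs simultaneously.

**Theorem 1.** *For every $n$, there is a selection monotone rounding rule on $n$ parties that has $O(n^{18})$ outcomes at every residue vector.*

This rule has entropy $O(\log n)$, which is the optimal order, since $k=1$ and equal residues force entropy $\log_2 n$. Sampford sampling can have entropy $n-O(\log n)$. We have not optimized the exponent, and the theorem is of asymptotic interest only.

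We give each set of $k$ parties one random number, which stays fixed across all elections. The set enters the lottery when a smoothed version of its Sampford probability passes a level determined by this number. The smoothing gives rare events enough representatives, even when residues are arbitrarily close to 0 or 1. The thinned lottery is slightly biased, and we remove the bias by perturbing its input. Monotonicity survives because Sampford sampling satisfies it with a margin.

Grimmett's bound of $n$ outcomes, on the other hand, cannot be kept.

**Theorem 2.** *Let $k\ge6$ and $n-k\ge6$. Every selection monotone rounding rule has more than $n$ outcomes at some residue vector summing to $k$.*

We prove both theorems in Section 3. In Section 4, we allow lower quotas to change and consider seat thresholds.

**Theorem 3.** *Fix an integer $t\ge1$. For every $n$, there is an apportionment method that satisfies quota and ex-ante proportionality, has $O_t(n^{12t+52})$ outcomes for all votes and house sizes, and has the following properties.*

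1. *For any fixed lower quotas, it rounds the residues by a selection monotone rule.*
2. *It is threshold monotone for all coalitions of at most $t$ or at least $n-t$ parties.*
3. *If the standard quotas change from $q$ to $q'$, weakly rising inside an arbitrary coalition and weakly falling outside it, the coalition's probability of reaching any threshold drops by at most $n^{-t}\|q-q'\|_1$.*

### 1.3 Related Work

The closest papers are those of Correa et al. [7] and Aziz et al. [3]. To our knowledge, Sampford sampling is the only rule in the literature shown to be selection monotone for all $n$ and $k$. The best previous bound on the number of outcomes was therefore $\binom nk$. Grimmett's method is threshold monotone for coalitions of at most two parties [7].

Statisticians have long studied small supports at a single input. Wynn [18] bounds the support needed to reproduce prescribed inclusion probabilities, and Deville and Tillé [9] describe designs of minimum support. By Carathéodory's theorem and [3], matching Sampford's inclusion probabilities up to order $t$ gives property 2 of Theorem 3, taken alone, with $O(n^t)$ outcomes. This approach does not yield selection monotonicity, which constrains the probability of each individual outcome.

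Several of our ingredients are classical. Fixing random numbers across inputs is the method of *permanent random numbers* [4], which we apply to entire samples rather than to units. Our reweighting is a smooth variant of that of Horvitz and Thompson [12]. Sparsification by sampling appears in [1, 14]. Our bias correction resembles survey calibration [8] and the working probabilities of conditional Poisson sampling [6].

Work on correlated sampling [2, 5, 16] also relates lotteries at different inputs. It asks that nearby inputs yield similar sets under shared randomness, and does not bound the number of outcomes.

## 2 Preliminaries

An election among the parties $[n]$ with house size $h$ is described by its *standard quotas* $q\in\mathbb R^n_{\ge0}$, the vote shares scaled to sum to $h$. An *apportionment method* returns a random seat vector $\alpha\in\mathbb N^n$ summing to $h$. We always require *quota*, $\alpha_i\in\{\lfloor q_i\rfloor,\lceil q_i\rceil\}$, and *ex-ante proportionality*, $\mathbb E[\alpha]=q$.

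We identify sets with their indicator vectors and write $x(C)=\sum_{l\in C}x_l$. A *rounding rule* takes residues $p\in[0,1)^n$ with an integer sum $k$ and returns probabilities $\lambda_T(p)$ for the $k$-sets $T$, with $\sum_T\lambda_T(p)\,T=p$. The *outcomes* of a lottery are the results that have positive probability. The following axioms are from [7].

**Selection monotonicity.** If $p$ and $p'$ both sum to $k=|T|$, and $p'-p$ is nonnegative on $T$ and nonpositive elsewhere, then $\lambda_T(p')\ge\lambda_T(p)$.

**Threshold monotonicity for a coalition $C$.** If $q$ and $q'$ both sum to $h$, and $q'-q$ is nonnegative on $C$ and nonpositive elsewhere, then for every $\vartheta$ the probability that $\alpha(C)\ge\vartheta$ is at least as large at $q'$ as at $q$.

Since $k=0$ is trivial, we fix $1\le k\le n-1$. Let $\Delta=\{x\in[0,1]^n:\sum_l x_l=k\}$, and let $\Omega$ be its relative interior. A continuous rule on $\Delta$ inherits from $\Omega$ any bound on its number of outcomes. It also inherits monotonicity, as one sees by moving both inputs slightly toward a common point of $\Omega$.

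We write $\partial_u$ for the derivative in direction $u$. An *edge direction* is a vector $e_i-e_j$ with $i\ne j$, and it *points toward* $C$ if $i\in C$ and $j\notin C$. Every vector $\eta$ with sum zero is a nonnegative combination of edge directions of total weight $\|\eta\|_1/2$. If $\eta$ is nonnegative on $C$ and nonpositive elsewhere, these can all be chosen to point toward $C$.

**Sampford rounding.** For $x\in\Delta$ and a $k$-set $T$, let $a_l=x_l$ if $l\in T$ and $a_l=1-x_l$ otherwise. The set $T$ will be clear from context. Put
$$v_l=x_l(1-x_l),\qquad s_T=\sum_{l\in T}(1-x_l)=\sum_{l\notin T}x_l=\frac12\sum_l(1-a_l).$$
Sampford rounding selects $T$ with probability
$$w_T=\frac{s_T\prod_l a_l}{Z},$$
where $Z=Z(x)$ is the sum of the numerators. It satisfies $\sum_Tw_T\,T=x$ [17].

Let $B$ contain each party $l$ independently with probability $x_l$. We use three results of Correa et al. [7]. First, every selection monotone rule is Lipschitz continuous. Second and third,
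$$Z=\mathbb E(k-|B|)_+=\mathbb E(|B|-k)_+,\qquad \partial_{e_i-e_j}Z=(x_j-x_i)\hat P,\tag{1}$$
where $\hat P=\mathbb P[\,|B\setminus\{i,j\}|=k-1]$. Thus, along edge directions, the first derivatives of $Z$ are at most 1 in absolute value, and the second derivatives at most 4. Moreover,
$$v_l\le Z\le s_T\qquad\text{for all }l\text{ and }T.\tag{2}$$
Indeed, $2Z=\mathbb E\big||B|-k\big|$. This is at least $2v_l$ by Jensen's inequality, conditioning on whether $l\in B$. It is at most $\mathbb E|B\triangle T|=2s_T$.

Finally, $w_T\ge1-s_T$, because the Sampford sample misses $s_T$ members of $T$ in expectation. Together with (2), this shows that $w_T$ extends continuously to all of $\Delta$.

## 3 Sparsity of Rounding Rules

We first show why the sparsest rules fail, and then construct the rule of Theorem 1.

### 3.1 Rules with $n$ Outcomes Violate Selection Monotonicity

Theorem 2 covers all designs of minimum support. In particular, it covers systematic sampling [15], the rule behind Grimmett's method, even if the order of the parties is chosen as a function of the residues. The idea is that a continuous rule with $n$ outcomes must be linear on the pieces of a triangulation. Monotonicity then forces one linear piece to take a half-integer value where it should vanish.

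*Proof of Theorem 2.* Suppose that $\lambda$ is selection monotone and always has at most $n$ outcomes. Since it is Lipschitz, we may extend it to $\Delta$.

**The rule is piecewise linear.** Let $p$ avoid the affine hull of every $n-1$ vertices of $\Delta$. Then its outcomes are $n$ affinely independent vertices, and $p$ is interior to their simplex $\sigma$. Consider the interior points of $\sigma$ at which $\lambda$ equals the barycentric coordinates of $\sigma$. They form a relatively closed set by continuity. They also form an open set, since the $n$ outcomes persist nearby and leave no room for others. Hence $\lambda$ is barycentric on all of $\sigma$. Such points $p$ are dense and there are finitely many simplices, so these simplices cover $\Delta$.

**Two outcomes are far apart.** At $p=(k/n,\dots,k/n)$, two independent draws satisfy $\mathbb E|T\setminus T'|=k(n-k)/n\ge3$. They coincide with positive probability, so some two outcomes $T,T'$ have $|T\setminus T'|\ge4$. Let $D=T\triangle T'$, and let $G$ be the face of points that agree with $T$ outside $D$.

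As $T$ and $T'$ are vertices of a common simplex, $\lambda_T(y)=\epsilon$ at $y=\epsilon T+(1-\epsilon)T'$. For $x$ in the relative interior of $G$ and small $\epsilon>0$, the vector $x-y$ is nonnegative on $T$ and nonpositive elsewhere. Thus $\lambda_T(x)>0$, and likewise $\lambda_{T'}(x)>0$.

**Choosing a simplex.** Take four parties $Q\subseteq T\setminus T'$. Fix half of the coordinates in $D\setminus Q$ to 1 and the others to 0. This defines an octahedral face of $G$ on which $x(Q)=2$. A generic point of this face has four affinely independent outcomes. These include exactly one antipodal pair, so we can label $Q=\{1,2,3,4\}$ such that their traces on $Q$ are $12$, $34$, $13$, and $14$.

Now move a little mass into $Q$ from one party of $D\setminus Q$ that was fixed to 1. The four outcomes persist, and an outcome $S'$ with $|S'\cap Q|=3$ must appear. A further small move into the relative interior of $G$ adds $T$ and $T'$. All these sets are therefore vertices of one simplex $\sigma$ on which $\lambda$ is barycentric.

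**The contradiction.** Let $S$ be the outcome with trace $13$, and let $f$ be its barycentric coordinate in $\sigma$. By monotonicity, each coefficient of $f$ inside $S$ is at least each coefficient outside $S$. After subtracting a multiple of $\sum_lx_l-k$, we can thus write
$$f(x)=1-\sum_l c_l\,|x_l-S_l|\qquad\text{with all }c_l\ge0.$$
The function $f$ vanishes at the other vertices of $\sigma$. Adding the equations for $T$ and $T'$ gives $c(D)=2$. The traces $12$ and $34$ give $c_2+c_3=c_1+c_4=1$, so $c$ vanishes on $D\setminus Q$. The trace $14$ gives $c_3+c_4=1$, and $T\supseteq Q$ gives $c_2+c_4=1$. Hence $c_1=c_2=c_3=c_4=1/2$.

But $S'$ agrees with $S$ outside $D$ and differs from it on an odd number of parties in $Q$. So $f(S')=\pm1/2$, a contradiction. ∎

### 3.2 Sampford Rounding Is Monotone with a Margin

To perturb Sampford rounding, we need to know how quickly its probabilities rise. The following bound is tight for $k=1$. Up to a factor of two, it can also be derived from an inequality of Aziz et al. [3] that we state in Section 4.2.

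**Lemma 4.** *If $x\in\Omega$ and $u=e_i-e_j$ points toward $T$, then $\partial_u\log w_T\ge\max\{1/a_i,\,1/a_j\}$.*

*Proof.* Write $s=s_T$ and $Z'=\partial_uZ=(1-a_i-a_j)\hat P$. Then
$$\partial_u\log w_T=\frac1{a_i}+\frac1{a_j}-\frac1s-\frac{Z'}Z .$$
We have $s\ge\max\{1-a_i,1-a_j\}$. The two expressions for $Z$ in (1) give $Z\ge(1-a_i)a_j\hat P$ and $Z\ge a_i(1-a_j)\hat P$. All facts we use are thus symmetric in $i$ and $j$, and it suffices to show that
$$\frac1s+\frac{Z'}Z\le\frac1{a_j}.\tag{3}$$

**Case $a_i+a_j\le1$.** Here,
$$\frac{Z'}Z\le\frac{1-a_i-a_j}{(1-a_i)a_j}=\frac1{a_j}-\frac1{1-a_i}\le\frac1{a_j}-\frac1s .$$

**Case $a_i+a_j>1$.** Now $Z'\le0$, so (3) is clear if $s\ge1$. Let $s<1$ and put $o_l=(1-a_l)/a_l$. Since $\hat P\ge\prod_{l\ne i,j}a_l=w_TZ/(s\,a_ia_j)$ and $w_T\ge1-s$,
$$-\frac{Z'}Z\ge\frac{a_i+a_j-1}{a_ia_j}\cdot\frac{1-s}s=(1-o_io_j)\,\frac{1-s}s .$$
As $o_i\le s/(1-s)$, the left side of (3) is at most $1+o_j=1/a_j$. ∎

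We cannot simply retain each set with probability proportional to $w_T$, since a party with a tiny residue might then appear in no outcome. We use smoothed weights instead. Let
$$\delta=\frac1n,\qquad g(y)=\frac y{y+\delta},\qquad \zeta=g(Z),\qquad b_T=\frac{\max\{1,s_T\}\prod_l(a_l+\delta)}{Z+\delta}.$$
Note that $\zeta\le\min\{1,nZ\}$. On $\Omega$,
$$\frac{w_T}{b_T}=\frac1\zeta\prod_lg(a_l)\qquad\text{whenever }s_T\ge1.\tag{4}$$
Away from $T$, the weight $b_T$ is monotone and grows no faster than $w_T$.

**Lemma 5.** *Let $n\ge3$.*

*(a) On $\Delta$, we have $b_T\ge\delta^{2s_T}/2\ge\delta^n/2$ and $\sum_Tb_T\le8n^2$.*

*(b) If $x\in\Omega$, $s_T\ge2$, and $u=e_i-e_j$ points toward $T$, then $\frac14\le\partial_u\log b_T\le\partial_u\log w_T$.*

*Proof.* (a) Concavity of the logarithm gives $a_l+\delta\ge\delta^{1-a_l}$, and (2) gives $Z+\delta\le2\max\{1,s_T\}$. This proves the lower bounds, as $2s_T\le n$. For the upper bound, the products $\prod_l(a_l+\delta)$ sum to at most $(1+2\delta)^n<8$, and the remaining factor is at most $n^2$.

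(b) With $Z'=\partial_uZ$,
$$\partial_u\log b_T=\frac1{a_i+\delta}+\frac1{a_j+\delta}-\frac1{s_T}-\frac{Z'}{Z+\delta}.$$
By (3), $a_jZ'\le Z$. Since also $Z'\le1$, we get $(a_j+\delta)Z'\le Z+\delta$. The display is therefore at least $\frac1{1+\delta}-\frac12\ge\frac14$.

For the upper bound, we show that (4) is nondecreasing along $u$. This is clear if $Z'\le0$. Otherwise, let $a=\min\{a_i,a_j\}$. Then $Z'\le1-2a\le(1-a)^2$, and $Z\ge a(1-a)$ by (2). Hence
$$\partial_u\log\zeta=\frac{\delta Z'}{Z(Z+\delta)}\le\frac{\delta}{a(a+\delta)}=(\log g)'(a),$$
which is at most $\partial_u\log\prod_lg(a_l)$. ∎

### 3.3 Thinning Sampford's Lottery

Fix integers $t\ge1$ and $L\ge t+6$, and let $N=n^{2L+1}$. For Theorem 1, we will take $t=1$ and $L=7$. From now on, implied constants depend only on $t$ and $L$, and $n$ is large in terms of them.

We first need a random function that is zero for most small arguments, is correct in expectation, and keeps growing once it is positive.

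**Lemma 6.** *Let $U$ be uniform on $[0,1]$. There is a smooth function $\varphi\ge0$ on $(0,\infty)$, depending on $U$, such that:*

*(a) $\mathbb E\varphi(y)=y$ and $\mathbb E\varphi'(y)=1$ for all $y$, and $\varphi(y)=y$ for $y\ge1$;*

*(b) $y\varphi'(y)\ge\delta\varphi(y)$ for all $y$;*

*(c) $|y^r\varphi^{(r)}(y)|\le O(1)\cdot\mathbb 1\{U\le(2y)^{1-\delta}\}$ for $y\le1$ and $r\in\{0,1,2\}$.*

*Proof.* Let $\varphi_0(y)=y$ for $y\ge1$, and $\varphi_0(y)=y^\delta\,\mathbb 1\{U\le y^{1-\delta}\}$ for $y<1$. Then $\mathbb E\varphi_0(y)=y$, and $\varphi_0(y)/y^\delta$ is nondecreasing. For a fixed smooth probability density $\kappa$ supported in $[1,2]$, set
$$\varphi(y)=\int\kappa(z)\,\varphi_0(zy)\,\frac{dz}z=\int\kappa(z/y)\,\varphi_0(z)\,\frac{dz}z .$$
The second form shows that $\varphi$ is smooth and that we may differentiate under the expectation. It also gives (c), since $\varphi_0\le2\cdot\mathbb 1\{U\le(2y)^{1-\delta}\}$ on $[y,2y]$. The first form gives (a) and shows that $\varphi(y)/y^\delta$ is nondecreasing, which is (b). ∎

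Draw an independent $U_T$ for each $k$-set $T$, and let $\varphi_T$ be the resulting function. The *thinned weight* of $T$ is
$$F_T=w_T\,\frac{\varphi_T(Nb_T)}{Nb_T}.$$
At a given $x$, call $T$ *active* if $U_T\le(2Nb_T)^{1-\delta}$, and *light* if $Nb_T\le1$. Only active sets have $F_T>0$. If $T$ is not light, then $F_T=w_T$ near $x$. If $T$ is light, then $s_T>L$ by Lemma 5(a). It follows that $F_T$ is smooth on $\Omega$, and it is continuous on $\Delta$.

We measure the effect of thinning by *tests*. A test is a pair $(K,\mathcal F)$ of one of two kinds:

- $|K|\le t$, and $\mathcal F=\{T:T\cap K=R\}$ for some $R\subseteq K$;
- $K=\emptyset$, and $\mathcal F=\{T:|T\cap C|\ge\vartheta\}$ for some $C$ and $\vartheta$.

The *error* of a test is
$$E_{K,\mathcal F}=\sum_{T\in\mathcal F}\frac{F_T-w_T}{\prod_{l\in K}a_l}.$$
Let $\varepsilon(x)$ be the largest value of $|E_{K,\mathcal F}(x)|$ and $|\partial_uE_{K,\mathcal F}(x)|$ over all tests and edge directions $u$.

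Near the vertices of $\Delta$, we will need $\varepsilon$ to tend to zero. It does so because every light set then has many small factors in (4). To quantify this, let
$$\rho(x)=\max\Big\{\prod_{l\notin J}g(a_l)\;:\;T\text{ is light at }x,\ |J|\le t+2\Big\},$$
with $\rho=0$ if no set is light. We claim that
$$\rho\le\min\{1,3\zeta\}^{2L-t-2}.\tag{5}$$
This is trivial if $Z>\delta/2$, since then $3\zeta>1$. Otherwise, (2) gives $\min\{a_l,1-a_l\}\le2Z\le\delta$ for every $l$. The parties with $a_l>2Z$ thus contribute at most 1 to $\sum_l(1-a_l)=2s_T>2L$. So at least $2L$ parties have $a_l\le2Z$, and hence $g(a_l)\le2\zeta$. This proves (5).

The next lemma says that one draw of the $U_T$ works for all inputs. Its proof, a concentration argument on a net, is in Appendix A.

**Lemma 7.** *With probability at least $1-4^{-n}$, both of the following hold.*

*(a) At every $x\in\Delta$, the number of active sets is $O(n^3N)$.*

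*(b) At every $x\in\Omega$,*
$$\varepsilon=O\Big(\min\Big\{n^{t+3}\sqrt{\tfrac{\log n}{N}},\ \ n^{t+4}\,\frac{\rho}{\zeta^2}\Big\}\Big).$$

### 3.4 The Recalibrated Rule Is Monotone

In this subsection, we fix the $U_T$ and assume that
$$\varepsilon\le n^{-5/2}\,\zeta\qquad\text{on }\Omega.\tag{6}$$
Let $A=\sum_TF_T$, and let $m=\sum_TF_T\,T/A$ be the mean of the thinned lottery. Since $A-1$ is the error of a test, $A$ is close to 1. To attain the marginals $p$ exactly, we run the thinned lottery on the input $m^{-1}(p)$.

**Lemma 8.** *The map $m$ is a homeomorphism of $\Delta$ that maps each face onto itself, and it is a diffeomorphism of $\Omega$. For $x\in\Omega$ and an edge direction $u$, we have $Dm(x)^{-1}u=u+\eta$ with*
$$|\eta_l|=O(\varepsilon(x))\,\big(|u_l|+v_l\big)\qquad\text{for all }l.\tag{7}$$

*Proof.* Sampford rounding has exact marginals, so
$$m_l-x_l=\frac1A\sum_T(F_T-w_T)(T_l-x_l).$$
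Here $T_l-x_l=\pm v_l/a_l$, with the sign determined by whether $l\in T$. Thus $m_l=x_l+v_l\psi_l$, where $A\psi_l$ is the difference of the errors of the two tests with $K=\{l\}$. In particular, $\psi_l$ and its edge derivatives are $O(\varepsilon)$. Writing $M=Dm-I$, we get, for every $\xi$ with sum zero,
$$|(M\xi)_l|=O(\varepsilon)\big(|\xi_l|+v_l\|\xi\|_1\big),\qquad\text{and hence}\qquad\|M\xi\|_1\le\tfrac12\|\xi\|_1.\tag{8}$$
By convexity and continuity, $\|m(x)-m(x')\|_1\ge\frac12\|x-x'\|_1$ on $\Delta$, so $m$ is injective.

The ratios $m_l/x_l$ and $(1-m_l)/(1-x_l)$ lie in $[\frac12,\frac32]$ on $\Omega$. So $m_l$ is 0 or 1 exactly when $x_l$ is, and $m(\Omega)=m(\Delta)\cap\Omega$ is closed in $\Omega$. It is also open, by the inverse function theorem. Hence $m(\Omega)=\Omega$, and $m(\Delta)=\Delta$ by compactness.

Finally, $\eta=-M(u+\eta)$ and $\|u+\eta\|_1\le4$. Substituting into (8) and absorbing the term $O(\varepsilon)|\eta_l|$ gives (7). ∎

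We now define our rule by
$$\lambda_T(p)=\frac{F_T(x)}{A(x)},\qquad\text{where }x=m^{-1}(p).$$
It is continuous, its marginals are exactly $p$, and its outcomes are active at $x$.

**Proposition 9.** *Under (6), the rule $\lambda$ is selection monotone.*

*Proof.* Let $x\in\Omega$, let $u=e_i-e_j$ point toward $T$, and let $\xi=u+\eta$ be as in Lemma 8. We must show that $\partial_\xi(F_T/A)\ge0$. Put $\mu=\partial_u\log w_T$. By Lemma 4, $\mu\ge\max\{1/a_i,1/a_j\}\ge1$.

We first bound the effect of $\eta$. By (2), (6), (7), and $\zeta\le\min\{1,nZ\}$,
$$\|\eta\|_1=O\big(n^{-5/2}\zeta\,(1+nZ)\big)=O(n^{-3/2}Z).$$
Since $Z\le s_T$, the $\eta$-derivatives of $\log s_T$, $\log Z$, and $\log(Z+\delta)$ are all $O(n^{-3/2})$. Since $v_l\le a_l$, we also have
$$\sum_l\frac{|\eta_l|}{a_l}=O(n^{-3/2}\mu),\qquad\sum_l\frac{|\eta_l|}{a_l+\delta}=O(n^{-3/2}).$$
Consequently $\partial_\eta\log w_T=O(n^{-3/2}\mu)$, and $\partial_\eta\log b_T=O(n^{-3/2})$ if $T$ is light. Moreover, $\partial_\xi\log A=O(n^{-5/2})$.

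**Case 1: $T$ is not light.** Then $F_T=w_T$ near $x$, and $\partial_\xi\log(F_T/A)\ge\mu\,(1-O(n^{-3/2}))>0$.

**Case 2: $T$ is light.** With $y=Nb_T$,
$$\partial_\xi F_T=\frac{w_T}y\Big(\varphi_T(y)\,\big(\partial_\xi\log w_T-\partial_\xi\log b_T\big)+y\varphi_T'(y)\,\partial_\xi\log b_T\Big).$$
The lower bound in Lemma 5(b) gives $\partial_\xi\log b_T>0$. We may therefore apply Lemma 6(b), followed by the upper bound in Lemma 5(b):
$$\partial_\xi F_T\ge F_T\big(\partial_\xi\log w_T-(1-\delta)\,\partial_\xi\log b_T\big)\ge F_T\,\mu\,\big(\delta-O(n^{-3/2})\big).$$
As $\delta=1/n$, this is at least $F_T\,\partial_\xi\log A$, which is what we needed. ∎

*Proof of Theorem 1.* For $n$ below an absolute constant, use Sampford rounding. Otherwise, let $t=1$ and $L=7$, so that $N=n^{15}$. For each $k$, fix numbers $U_T$ as in Lemma 7. By (5), $\varepsilon$ is both $O(n^{-7/2}\sqrt{\log n})$ and $O(n^5\zeta^9)$. The geometric mean of these bounds with weights $8/9$ and $1/9$ gives
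$$\varepsilon=O\big(n^{-23/9}\zeta\sqrt{\log n}\big).$$
Since $23/9>5/2$, condition (6) holds. The rule $\lambda$ is thus selection monotone, and it has $O(n^3N)=O(n^{18})$ outcomes. ∎

Like Grimmett's method with a fixed order, this rule depends on how the parties are labeled. That is unavoidable: a rule invariant under relabeling has all $\binom nk$ outcomes when the residues are equal.

## 4 Sparsity of Apportionment Methods

We now prove Theorem 3. For $n$ bounded in terms of $t$, the Sampford method suffices by [3]. So let $n$ be large, and set $L=6t+24$. Then $n^3N=n^{12t+52}$.

### 4.1 Joining the Rules Across Lower Quotas

If we used unrelated rules for different lower quotas, the lottery could jump when a standard quota crosses an integer. We avoid this by attaching the random numbers to the *parities* of seat vectors. Draw one independent uniform number for each element of $\{0,1\}^n$.

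A *cell* is a set $d+\Delta$ with $d\in\mathbb N^n$ and $1\le k\le n-1$. In this cell, let $U_T$ be the number attached to $d+T\bmod2$. These numbers are independent within a cell. Across all house sizes, cells fall into at most $n2^n$ types, given by $k$ and $d\bmod2$. Some draw therefore satisfies the conclusions of Lemma 7 in every cell, and we fix it.

Suppose that, at some $x\in\Omega$, a number $z$ satisfies
$$0<z\le\min\{1,3\zeta\}\qquad\text{and}\qquad\rho\le z^{L-3t-2}.\tag{9}$$
Then Lemma 7(b) bounds $\varepsilon$ by both $O(n^{t+3-L})$ and $O(n^{t+4}z^{L-3t-4})$. Taking their geometric mean, and using $\zeta\le nZ$, we obtain
$$\varepsilon=O(n^{-2t-8}z^{t+3})\qquad\text{and}\qquad Z\ge\frac z{3n}.\tag{10}$$
By (5), the choice $z=\min\{1,3\zeta\}$ always satisfies (9). Hence (6) holds, and Section 3.4 gives a selection monotone rule with $O(n^{12t+52})$ outcomes in each cell.

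These rules agree where cells meet. Indeed, consider a seat vector $\alpha=d+T$ that satisfies quota at $q=d+x$. Then $a_l=1-|\alpha_l-q_l|$ and $s_T=\frac12\|\alpha-q\|_1$. So $Z$ and $F_T$ depend only on $q$ and $\alpha$, and not on the cell. All other seat vectors have weight zero. The maps $m$ therefore agree on common faces, and so do their inverses by Lemma 8.

We obtain one continuous apportionment method, which has property 1. For properties 2 and 3, we cut the segment from $q$ to $q'$ into pieces lying in single cells. By continuity, it then suffices to bound derivatives in the interior of a cell.

### 4.2 Threshold Monotonicity

Fix $x\in\Omega$, a coalition $C$, and an edge direction $u=e_i-e_j$ pointing toward $C$. Let $\xi=u+\eta$ be as in Lemma 8. For a threshold $\vartheta$ on the remaining seats, put
$$W=\sum_{|T\cap C|\ge\vartheta}w_T,\qquad\widetilde W=\sum_{|T\cap C|\ge\vartheta}\frac{F_T}A .$$
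The derivative of our method's threshold probability along $u$ is $\partial_\xi\widetilde W$. We compare it with Sampford's derivative $\partial_uW$.

**Lemma 10.** *Let $(K,\mathcal F)$ be a test with $j\notin K$. Let $\pi=\prod_{l\in K\setminus\{i\}}a_l$, which is the same for all $T\in\mathcal F$. Then*
$$\Big|\partial_\xi\sum_{T\in\mathcal F}\frac{F_T}A-\partial_u\sum_{T\in\mathcal F}w_T\Big|=O\Big(\frac{\pi\varepsilon n^3}{Z^2}\Big).$$

*Proof.* Write $\sum_{T\in\mathcal F}w_T=PG$, where $P=\prod_{l\in K}a_l$ and $G=Z^{-1}\sum_{T\in\mathcal F}s_T\prod_{l\notin K}a_l$. The products in $G$ sum to at most 1, and the absolute values of their edge derivatives sum to at most 4. As $Z\le s_T\le n$, the function $G$ and its edge derivatives are $O(\Gamma)$, where $\Gamma=n^2/Z^2\ge1$.

We have
$$\sum_{T\in\mathcal F}\frac{F_T}A=PG+P\widetilde E,\qquad\text{where }\widetilde E=\frac{E_{K,\mathcal F}-G\,(A-1)}A .$$
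Here $\widetilde E$ and its edge derivatives are $O(\varepsilon\Gamma)$. Both $P$ and $|\partial_uP|$ are at most $\pi$. By (7), $|\partial_\eta P|=O(\varepsilon\pi)$ and $\|\eta\|_1=O(\varepsilon n)$. The difference in the lemma equals $\partial_\eta(PG)+\partial_\xi(P\widetilde E)$, which is thus $O(\pi\varepsilon n\Gamma)$. ∎

*Proof of property 3.* Apply Lemma 10 with $K=\emptyset$, and use (10) with $z=\min\{1,3\zeta\}$. This gives $|\partial_\xi\widetilde W-\partial_uW|=O(n^{-2t-3})$. The Sampford method is threshold monotone [3, Theorem 4.1], so $\partial_uW\ge0$. Hence $\partial_\xi\widetilde W\ge-n^{-t}$, and we integrate. ∎

For exact monotonicity, we again need a margin. Let $O=[n]\setminus C$ be the outsiders, and define
$$X=|B\cap O|,\qquad Y=|B\cap(C\setminus\{i\})|,\qquad\pi^*=\mathbb P[Y=\vartheta-1],$$
$$\Phi=\mathbb E\big[\mathbb 1\{X=k-\vartheta\}\;x(O\setminus B)\big]=\mathbb E\Big[\mathbb 1\{X=k-\vartheta+1\}\sum_{l\in B\cap O}(1-x_l)\Big].$$
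The two expressions for $\Phi$ match term by term when one outsider is added to $B$.

Aziz et al. prove the following for $k\ge2$, which we restate in our notation [3, Lemma 4.3 and inequality (18)]:
$$\partial_uW\ge(1-x_i)\,\frac{\pi^*\Phi}Z .$$
For $k=1$, this is immediate: the only nonconstant case is $W=x(C)$, where the right side equals $x(O)\le1$.

Sampford rounding is invariant under complementation, that is, $w_{[n]\setminus T}(\mathbf 1-x)=w_T(x)$. Applying the inequality to $\mathbf 1-x$ and the threshold $|C|-\vartheta+1$ thus gives $\partial_uW\ge x_i\pi^*\Phi/Z$. Averaging the two bounds,
$$\partial_uW\ge\frac{\pi^*\Phi}{2Z}.\tag{11}$$
Both $\pi^*$ and $\Phi$ can be arbitrarily small. We show that our error shrinks with them.

*Proof of property 2.* Large coalitions reduce to small ones by taking complements and exchanging $q$ and $q'$. So let $|C|\le t$. We may assume $1\le\vartheta\le|C|$ and $0\le k-\vartheta<|O|$, since otherwise $\widetilde W$ is constant.

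**The factor $\pi^*$.** The variable $Y$ is a sum of independent Bernoulli variables, so its distribution is unimodal, and it takes at most $t$ values. Hence one of $\mathbb P[Y\ge\vartheta-1]$ and $\mathbb P[Y\le\vartheta-1]$ is at most $t\pi^*$.

In the first case, sum Lemma 10 over the tests with $K=C$ and $|R|\ge\vartheta$. In the second case, sum over those with $|R|<\vartheta$, which describe the complementary event. Either way, the factors $\pi$ add up to at most $2t\pi^*$. Therefore
$$|\partial_\xi\widetilde W-\partial_uW|=O\big(\pi^*\varepsilon n^3/Z^2\big).$$
By (11), it remains to show that $\varepsilon n^3=o(\Phi Z)$, uniformly in $x$.

**A lower bound on $\Phi$.** Let $\gamma>0$ be the smallest of 1 and the following numbers:

- $x(O\setminus H)$, for $H\subsetneq O$ with $|H|\le k$;
- $\sum_{l\in H}(1-x_l)$, for nonempty $H\subseteq O$ with $|H|\ge k-t$.

For $r\le k$ with $0\le r<|O|$, adding one outsider gives
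$$(r+1)\,\mathbb P[X=r+1]=\mathbb E\Big[\mathbb 1\{X=r\}\sum_{l\in O\setminus B}\frac{x_l}{1-x_l}\Big]\ge\gamma\,\mathbb P[X=r].$$
Removing one outsider similarly gives $n\,\mathbb P[X=r-1]\ge\gamma\,\mathbb P[X=r]$ for $r\ge\max\{1,k-t\}$.

Since $Z\le n\,\mathbb P[|B|=k]$, some $r\in[k-t,k]$ has $\mathbb P[X=r]\ge Z/(n(t+1))$. We reach $k-\vartheta$ from $r$ in at most $t$ steps, so
$$\Phi\ge\gamma\,\mathbb P[X=k-\vartheta]\ge\Big(\frac\gamma n\Big)^{t+1}\frac Z{t+1}.\tag{12}$$

**If $\gamma$ is small, so is the error.** Suppose that $\gamma<1$, and let $T$ be light. We claim that at least $L-2t$ parties have $a_l\le\gamma$.

If $\gamma=x(O\setminus H)$ with $|H|\le k$, then $\sum_{l\in H}(1-x_l)=|H|-x(O)+\gamma\le t+1$. The parties in $C\cup H$ thus contribute at most $2t+1$ to $\sum_{l\in T}(1-x_l)>L$. So at least $L-2t$ members of $T$ lie in $O\setminus H$, and each has $a_l=x_l\le\gamma$.

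If instead $\gamma=\sum_{l\in H}(1-x_l)$ with $|H|\ge k-t$, then $x(O\setminus H)\le t+1$. The same reasoning applied to $\sum_{l\notin T}x_l>L$ yields $L-2t$ parties in $H\setminus T$, each with $a_l=1-x_l\le\gamma$.

As $g(a_l)\le na_l$, the claim gives $\rho\le\min\{1,n\gamma\}^{L-3t-2}$, which also holds if $\gamma=1$. Together with (5), this shows that $z=\min\{1,n\gamma,3\zeta\}$ satisfies (9). By (10) and (12),
$$\varepsilon n^3=O(n^{-2t-5}z^{t+3})\qquad\text{and}\qquad\Phi Z\ge\frac{n^{-2t-4}z^{t+3}}{9(t+1)}.$$
The ratio is $O(1/n)$, so $\partial_\xi\widetilde W\ge0$. This completes the proof of Theorem 3. ∎

## 5 Conclusion

Selection monotonicity is incompatible with the shortest possible lotteries, but it is compatible with lotteries of polynomial length. The true number of outcomes needed lies between $n+1$ and $O(n^{18})$ when $\min\{k,n-k\}\ge6$. We do not know a superlinear lower bound.

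Two further questions remain open. First, can the outcomes of a sparse selection monotone rule be listed in polynomial time? Our rule is specified by exponentially many random numbers, and we have no fast way to find its active sets. Second, do polynomially many outcomes suffice for exact threshold monotonicity for *all* coalitions? Our exponent grows with the coalition size, so Theorem 3 does not settle this.

## Appendix A: Deferred Proof of Lemma 7

Choose a set $\mathcal N\subseteq\Omega$ of $\exp(O(n\log n))$ points such that every point of $\Delta$ is within $\ell_1$-distance $1/N$ of $\mathcal N$.

**The number of active sets.** By Lemma 5(a), $2Nb_T\ge\delta^n$. Hence
$$(cNb_T)^{1-\delta}\le c\,nNb_T\qquad\text{for }c\ge2.\tag{13}$$
The function $\log b_T$ is $O(n)$-Lipschitz. So a set that is active at $x$ satisfies $U_T\le(4Nb_T(x'))^{1-\delta}$ at a nearest point $x'\in\mathcal N$.

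For fixed $x'$, the number of such sets is a sum of independent indicators. Its mean is at most $32n^3N$ by (13) and Lemma 5(a). By Chernoff's bound, it exceeds $64n^3N$ with probability at most $\exp(-n^3N)$. A union bound over $\mathcal N$ proves (a).

**Bounds on one term.** Fix a test $(K,\mathcal F)$ and $x\in\Omega$. Only light sets contribute to its error or to the derivatives of its error. By (4), a light set $T\in\mathcal F$ contributes $c_TY_T$, where
$$c_T=\frac1\zeta\prod_{l\in K}\frac1{a_l+\delta}\prod_{l\notin K}g(a_l),\qquad Y_T=\frac{\varphi_T(Nb_T)-Nb_T}N .$$
Let $\partial^r$ stand for any $r\le2$ derivatives along edge directions. The $r$th derivatives of $g(y)$ and $1/(y+\delta)$ are $O(n^r)$ and $O(n^{r+1})$, respectively. Since $1/\zeta=1+\delta/Z$ and $1/Z\le n/\zeta$, we also have $\partial^r(1/\zeta)=O(n^r/\zeta^{r+1})$.

The product rule expands $\partial^rc_T$ into at most nine terms. In each term, all factors $g(a_l)$ outside $K$ and at most two further parties remain undifferentiated. Therefore
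$$\partial^rc_T=O\big(n^{t+r}\rho/\zeta^{r+1}\big).$$

Next, $\partial^r\log b_T=O(n^r)$ for $r\in\{1,2\}$. Lemma 6(c) thus gives
$$\partial^rY_T=O(n^r\beta_T),\qquad\text{where }\beta_T=\frac{\mathbb 1\{T\text{ is active}\}}N+b_T .$$
By (5), $\rho\le27\zeta^3$. Combining these bounds,
$$\partial^r(c_TY_T)=O\Big(n^{t+r}\beta_T\,\frac\rho{\zeta^{r+1}}\Big)=O\big(n^{t+r}\beta_T\big).\tag{14}$$

**The deterministic bound.** On the event in (a), we have $\sum_T\beta_T=O(n^3)$ everywhere. Summing the first bound in (14) for $r\le1$ gives $\varepsilon=O(n^{t+4}\rho/\zeta^2)$. Summing the second bound for $r\le2$ shows that each error and each of its edge derivatives is $O(n^{t+5})$-Lipschitz on $\Omega$.

**The concentration bound.** Fix $x\in\mathcal N$ and $r\le1$. Which sets are light at $x$ does not depend on the $U_T$. The terms $\partial^r(c_TY_T)$ are independent, and they have mean zero by Lemma 6(a).

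For light $T$, we have $\beta_T\le2/N$. By (13), $\mathbb E\beta_T=O(nb_T)$, and so $\mathbb E\beta_T^2=O(nb_T/N)$. By (14) and Lemma 5(a), each term is $O(n^{t+1}/N)$, and the variances sum to $O(n^{2t+5}/N)$.

There are $\exp(O(n\log n))$ choices of net point, test, and derivative. By Bernstein's inequality and a union bound, with probability at least $1-5^{-n}$, all the corresponding sums are
$$O\Big(\sqrt{\frac{n^{2t+5}}N\cdot n\log n}+\frac{n^{t+1}}N\cdot n\log n\Big)=O\Big(n^{t+3}\sqrt{\frac{\log n}N}\Big).$$
Passing from $\mathcal N$ to $\Omega$ adds $O(n^{t+5}/N)$, which is smaller because $N\ge n^4$. This proves (b). For large $n$, the two failure probabilities sum to less than $4^{-n}$. ∎
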